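# What Is a Perfect Teacher Worth? Exact Limits of Student-Teacher Learning from Clean to Noisy Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scheme analyzed by Hong, Mao, Lin and Chan, a student sees noisy inputs and imitates features that a teacher computes from the clean ones. Their analysis shows that some teachers help more than others. We ask how much the best one can help. We allow every teacher and every rotation-equivariant student, which includes gradient descent on a fully connected network with Gaussian initialization. For Gaussian data with sample size proportional to dimension, we prove three results. (1) On a linear task, the best teacher is worth multiplying the sample size by a factor strictly between one and two, and two is sharp. (2) Pooling the teacher's neurons in groups of $g$ lowers the large-sample factor to $2g/(2g-1)$. (3) For every square-integrable target, the optimal test error is given by an explicit formula and attained by an explicit student. For a ReLU target of any depth and width, it is the Bayes error at a larger noise level that does not depend on the target.

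## 1. Introduction

### 1.1 What is a teacher worth?

A student network receives noisy inputs $x_i+\epsilon_i$. In *base learning* it also receives the labels. In *student-teacher learning* it additionally receives the hidden features that a teacher computes from the clean inputs $x_i$.

Hong et al. [1] observed that two teachers with zero test error can teach very differently. A teacher whose neurons are shown one at a time helps more than one whose neurons are summed in groups of $g$. They suggested designing networks to be good teachers.

This raises a question about the end point of such a design effort. *If the teacher, the loss and the student's architecture are all chosen optimally, how small is the test error? How many labelled samples would have achieved the same?*

We answer both questions for students that start with no preferred input directions.

> - On a linear task, no teacher is worth **twice the data**.
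> - **Decomposition** determines how close to that limit a teacher gets.
> - Under the best teacher, a finite sample acts as **extra input noise**, by the same amount for every ReLU target.

### 1.2 Related works

Hong et al. [1] prove that a linear student trained to convergence gains essentially nothing from the feature loss. They also give an upper bound for a LASSO student of a pooled teacher. The privileged-information literature [2, 3, 4] mostly compares particular procedures. Zhao and Zhu [5] obtain minimax rates over finite domains for prescribed kinds of teacher output. We optimize over the teacher and obtain exact constants.

Lower bounds for rotation-equivariant learners go back to Ng [6]. They were developed in [7, 8, 9] for learning from labels, and Dicker [10] found the exact risk for linear regression. Our Lemma 1 is the symmetrization argument of these works. Theorem 4 uses the hard target of Li, Zhang and Arora [7], and its label-only half is a noisy-input variant of their bound. To our knowledge, neither the optimal error with an arbitrary teacher nor the factor-two law was known.

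Several of our tools have precedents. Lemma 2 is a van Trees inequality [11] on the orthogonal group. The non-strict form of inequality (9) is a case of Heinävaara's comparison of classical and free convolution [12], though we prove it directly. The halving of a parametric risk by an orthogonality constraint is familiar from synchronization [13]. The shrinkage function $m$ in (5) is an oracle cleaning function in the sense of Ledoit and Péché [14] and Benaych-Georges, Bouchaud and Potters [15]. See [16] for the relation of such functions to Bayes optimality.

### 1.3 Scope and limitations

We treat isotropic Gaussian inputs, Gaussian noise and the square loss. Equivariance excludes $\ell_1$ penalties, Adam, convolutional layers, and initializing the student's first layer from the teacher's. Our lower bounds apply to gradient descent, but the matching upper bounds use spectral estimators. For pooled teachers we determine the large-sample factor and give bounds elsewhere. We report no experiments.

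## 2. Background

Let $x\sim\mathcal N(0,I_d)$ and $\epsilon\sim\mathcal N(0,\sigma^2I_d)$ be independent, with $\sigma>0$ fixed. We rescale the noisy input:
$$\rho=(1+\sigma^2)^{-1/2},\qquad z=\rho(x+\epsilon).$$
Then $x$ and $z$ are standard Gaussian vectors with correlation $\rho$. The columns of $X,Z\in\mathbb R^{d\times N}$ are $N$ independent copies of this pair. Unless stated otherwise, limits are taken as $d\to\infty$ with $N/d\to\alpha\in(0,\infty)$.

The label is $f(x)$. Norms and inner products of functions are those of Gaussian $L^2$. We write $T_\tau f(z)=\mathbb E f(\tau z+\sqrt{1-\tau^2}\,\xi)$ with $\xi\sim\mathcal N(0,I_d)$. The Bayes predictor is $\bar f=T_\rho f$, and the Bayes error at noise variance $v$ is
$$E_\infty(f;v)=\|f\|^2-\langle f,T_{1/(1+v)}f\rangle .$$

> **Definitions.**
> - A *teacher* is any measurable message $t=t(X)$ that determines the labels. The *full teacher* is $t(X)=X$.
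> - A *student* is a possibly randomized rule $(Z,t)\mapsto\hat f_{Z,t}$ such that $\hat f_{QZ,t}(Q\,\cdot)$ and $\hat f_{Z,t}(\cdot)$ have the same law for every $Q\in O(d)$.

Consider a network whose first layer $W_1$ is fully connected, with i.i.d. centred Gaussian initialization. Train it by gradient descent or SGD on the student-teacher loss of [1]. Replacing $(Z,W_1)$ by $(QZ,W_1Q^T)$ changes no activation at any step, so this is a student. Momentum, weight decay and early stopping are allowed, with validation samples counted in $N$.

A student may be designed with knowledge of $f$, $\sigma$ and the teacher. For example, it may reuse the teacher's upper layers, as in [1, Section 5]. Without a restriction such as equivariance, it could simply output $\bar f$.

Let $E_t(f)$ be the infimum of $\mathbb E(\hat f_{Z,t}(z)-f(x))^2$ over students. Write $E_{\rm base}$ when the message consists of the labels alone, and put $E_{\rm best}=\inf_tE_t$. The full teacher attains $E_{\rm best}$, since every other message can be computed from it.

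## 3. Message I: No teacher is worth twice the data on a linear task

> **Message I.** At every noise level and sample ratio, the best teacher strictly helps. Doubling the labelled data helps strictly more.

### 3.1 Measuring a teacher in samples

Let $f(x)=\beta^Tx$ with $\|\beta\|=1$, and define $q_t\in[0,1]$ by $E_t(f)=1-\rho^2q_t$. Dicker's theorem, recalled in Supplement A, gives
$$q_{\rm base}\to\Lambda^{-1}(\alpha),\qquad \Lambda(q)=q+\frac{\sigma^2q}{1-q}. \tag{1}$$
Base learning therefore needs about $\Lambda(q_t)d$ samples to match teacher $t$. We call
$$\mathcal W_t=\Lambda(q_t)/\alpha$$
the *worth* of the teacher.

### 3.2 The factor-two law

**Theorem 1.** For every $\alpha,\sigma>0$, the full teacher satisfies
$$1<\liminf\mathcal W_t\le\limsup\mathcal W_t<2 .$$
If $\alpha<1$, then also $\limsup\mathcal W_t\le(1-\alpha)^{-2}$. Both upper bounds hold for every sequence of teachers.

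The proof is in Supplement B.

**Interpretation.** The full teacher supplies $d$ numbers per sample, and a label supplies one. Even so, ridge regression on $2N$ labels asymptotically beats every student trained on $N$ samples, whatever its teacher, depth or loss.

The worth also tends to one as $\alpha\to0$. This parallels the observation of [1, Section 4.2] that no teacher helped when the student had very few samples.

## 4. Message II: Decomposition determines the worth

> **Message II.** A teacher exposing $\kappa d$ linear features is worth a factor $2/(2-\kappa)$ when data are plentiful.

**Theorem 2.** Let $f(x)=\beta^Tx$ with $\|\beta\|=1$. Let $t(X)=FX$, where the fixed matrix $F$ has rank $k$ and its row space contains $\beta$. Suppose $k/d\to\kappa\in[0,1]$. Then
$$\frac{2}{2-\kappa}-\frac{C_\sigma}{\sqrt\alpha}\le\liminf\mathcal W_t\le\limsup\mathcal W_t\le\min\Big\{\frac2{2-\kappa}+\frac1\alpha,\ \frac1{1-\kappa}\Big\}, \tag{2}$$
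where $C_\sigma$ depends only on $\sigma$.

The proof is in Supplement B.

**Interpretation.** The pooled teacher of [1, Theorem 3] has $k=s/g$, where $s$ is the number of nonzero entries of $\beta$. For dense $\beta$, its worth tends to
$$\frac{2g}{2g-1}=2,\ \tfrac43,\ \tfrac65,\ \dots\qquad(g=1,2,3,\dots)$$
as $\alpha\to\infty$. The case $g=1$ shows that the constant in Theorem 1 is sharp.

If $s=o(d)$, the worth tends to one for every $g$ and $\alpha$. In this sparse regime, decomposition pays only when the student breaks rotational symmetry, as the LASSO student of [1] does.

## 5. Message III: A finite sample acts as extra input noise

> **Message III.** One number $q(\alpha,\sigma)$ determines the best achievable error for every target. On nonlinear tasks, the best teacher can be worth an unbounded factor.

### 5.1 The learning curve and the optimal student

Let $\eta(w)$ be the solution of
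$$w^2=\frac{(1+\rho\eta)^2(1+\eta/\rho)^2(1+\alpha\rho\eta)(\eta+\alpha\rho)}{\eta(1-\eta^2)^2} \tag{3}$$
that tends to $0$ as $w\to\infty$. Put
$$G(w)=\frac{(1+\alpha\rho\eta)(1+\eta/\rho)}{w(1-\eta^2)},\qquad H(w)=\frac{\eta}{1+\rho\eta}. \tag{4}$$
Both functions extend analytically to the upper half-plane (Lemma 4). Define
$$m(s)=\frac{\operatorname{Im}H(s+i0)}{\operatorname{Im}G(s+i0)},\qquad q=\frac2\pi\int_0^\infty m(s)^2\,|\operatorname{Im}G(s+i0)|\,ds. \tag{5}$$
We set $m=0$ at $s=0$ and wherever the quotient is undefined. We will see that $|m|\le1$ and $0<q<1$.

The *sign-flip student* uses the full teacher as follows.

1. Compute a singular value decomposition $ZX^T/d=A\operatorname{diag}(s_1,\dots,s_d)B^T$, chosen uniformly among those with ordered singular values.
2. Draw independent signs $\zeta_a$ with $\mathbb E\zeta_a=m(s_a)$, and put $V=A\operatorname{diag}(\zeta)B^T$.
3. Predict the average of $f(\rho V^Tz+\sqrt{1-\rho^2}\,\xi)$ over $J$ independent draws of $(\zeta,\xi)$.

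Write $f=\sum_{\ell\ge0}f_\ell$, where $f_\ell$ restricts to a spherical harmonic of degree $\ell$ on each centred sphere.

**Theorem 3.** The following hold, with $o(1)$ uniform in $f$.

(a) For every $f\in L^2$,
$$E_{\rm best}(f)=\|f\|^2-\sum_{\ell\ge0}q^\ell\|T_\rho f_\ell\|^2+o(1)\|f\|^2 .$$

(b) If $f$ is positively homogeneous of degree $0$ or $1$, then
$$E_{\rm best}(f)=E_\infty(f;\sigma_{\rm eff}^2)+o(1)\|f\|^2,\qquad 1+\sigma_{\rm eff}^2=\frac{1+\sigma^2}{q}.$$

(c) The sign-flip student has error at most $E_{\rm best}(f)+(1/J+o(1))\|f\|^2$.

The proof is in Supplement C.

**Interpretation.** Part (b) covers the bias-free linear and ReLU networks of [1], at any depth and width, and the classifiers obtained from their signs. The sample size enters only through $\sigma_{\rm eff}$. By Theorems 1 and 2,
$$\Lambda^{-1}(\alpha)<q<\Lambda^{-1}(2\alpha),\qquad \sigma_{\rm eff}^2-\sigma^2\sim\frac{\sigma^2(1+\sigma^2)}{2\alpha}\quad(\alpha\to\infty).$$

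With no flips, $V=AB^T$ minimizes the feature loss $\|V^TZ-X\|_F^2$ over orthogonal first layers. That choice is suboptimal, by an amount quantified in Supplement C. The warning of [1] against fully minimizing the training loss thus persists for the best teacher.

### 5.2 Nonlinear tasks escape the factor two

**Theorem 4.** Let $d$ be even and $f(x)=\operatorname{sign}\big(\sum_{a\le d/2}x_a^2-\sum_{a>d/2}x_a^2\big)$. If $N=o(d^2)$, then $E_{\rm base}(f)\to1$, the error of predicting zero. If $N/d\to\alpha$, then
$$E_{\rm best}(f)\to1-\tfrac2\pi\arcsin(\rho^4q^2)<1 .$$

The proof is in Supplement C.

## 6. Conclusion

For equivariant students on Gaussian data, we have determined the smallest error that any clean-input teacher makes possible. On linear tasks the gain is less than a doubling of the data, and pooling reduces it by a known amount. On nonlinear tasks it can be a factor of order $d$. We do not know whether the term $1/\alpha$ in (2) can be removed when $0<\kappa<1$.

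---

# Supplementary Materials

## A. Notation and the rotated problem

Put $C=ZX^T/d$, $S_x=XX^T/d$ and $S_z=ZZ^T/d$. For matrices, $\|\cdot\|$ is the operator norm. We use the standard bounds on extreme singular values of Gaussian matrices. In particular, $\|S_x\|$ and $\|S_z\|$ have bounded moments and stay below a constant with probability tending to one.

Let $U$ be Haar distributed on $O(d)$, independent of the samples, and put $\mathcal D=(UZ,t(X))$.

**Lemma 1.** Let $V_1,V_2$ be conditionally independent draws from the law of $U$ given $\mathcal D$. Then
$$E_t(f)=\|f\|^2-\mathbb E\langle\bar f\circ V_1^T,\bar f\circ V_2^T\rangle .$$
For a linear target this gives $q_t=\mathbb E\|\mathbb E[U\beta\mid\mathcal D]\|^2$. Equivalently, $1-q_t$ is the minimum mean squared error (MMSE) of $U\beta$ given $\mathcal D$.

*Proof.* By equivariance, a student's error is unchanged if it is trained on $\mathcal D$ and tested at $z'=Uz$. The vector $z'$ is independent of $(U,\mathcal D)$, and $\mathbb E[f(x)\mid U,\mathcal D,z']=\bar f(U^Tz')$. The best prediction from $(\mathcal D,z')$ is therefore the posterior average of $\bar f(U^Tz')$, which has the stated error. A student attains this error by drawing $U$ itself and applying that rule to $(UZ,t,Uz)$. ∎

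We use Dicker's result [10, Propositions 1 and 3, Corollary 3] in the following rescaled form. Let $u$ be uniform on the unit sphere. Observe $N$ pairs $(z_i,u^Tz_i+\sigma\xi_i)$, where the $z_i\in\mathbb R^d$ and $\xi_i\in\mathbb R$ are independent standard Gaussians. If $N/d\to\alpha$, the MMSE of $u$ tends to $1-\Lambda^{-1}(\alpha)$. Ridge regression with penalty $d\sigma^2$ has the same limiting error, and its error is constant over the sphere.

We can write
$$X/\rho=U^T(UZ)+\sigma\Xi, \tag{6}$$
where $U$, $UZ$ and $\Xi$ are independent and the last two have standard Gaussian entries. Multiplying (6) by $\beta^T$ gives Dicker's model with $u=U\beta$. This proves (1).

## B. Proofs for Sections 3 and 4

The upper bounds use Lemma 2, proved in Section B.3.

### B.1 Proof of Theorem 1

It suffices to treat the full teacher. By rotation invariance, $q_t$ then does not depend on $\beta$, so
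$$q_t=\tfrac1d\,\mathbb E\|\mathbb E[U\mid\mathcal D]\|_F^2 .$$

**Step 1: a lower bound on the error.** Condition on $X$ and work in an eigenbasis of $S_x$, with eigenvalues $\lambda_a$. The observation $UZ/\rho$ equals $UX$ plus independent Gaussian noise of variance $\sigma^2$. The Fisher information for rotating columns $a,b$ of $U$ into each other is therefore $I_{ab}=d(\lambda_a+\lambda_b)/\sigma^2$.

In the notation of Lemma 2, $q_t=\frac1d\mathbb E\sum_aq_a$. That lemma and the convexity of $v\mapsto1/(1+v)$ give
$$q_a\le\frac1{1+\sum_{b\ne a}I_{ab}^{-1}}\le\frac1{d-1}\sum_{b\ne a}\frac{I_{ab}}{I_{ab}+d-1}. \tag{7}$$
Let $\lambda,\lambda'$ be independent draws from the limiting Marchenko–Pastur law of $S_x$. Then
$$\liminf(1-q_t)\ge\mathbb E\,\frac{\sigma^2}{\sigma^2+\lambda+\lambda'} . \tag{8}$$

**Step 2: comparison with $2N$ labels.** Put $\gamma=(1-\Lambda^{-1}(2\alpha))/\sigma^2$. The definition of $\Lambda$ gives $1/\gamma=\sigma^2+2\alpha/(1+\gamma)$. Set $\omega=\sigma^2+\alpha/(1+\gamma)$, so that
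$$\frac1\gamma=\omega+\frac\alpha{1+\gamma},\qquad 2\omega-\frac1\gamma=\sigma^2 .$$
The first relation is the Marchenko–Pastur equation. It has a unique positive solution for given $\omega$, so $\gamma=\mathbb E(\omega+\lambda)^{-1}$.

Define
$$v=\sigma^2+\lambda+\lambda'=(\omega+\lambda)+(\omega+\lambda')-\frac1\gamma,\qquad \phi=\frac1{\gamma(\omega+\lambda)(\omega+\lambda')}.$$
Let $r=\gamma^{-2}\mathbb E(\omega+\lambda)^{-2}$. Then $r>1$, because $\lambda$ is not constant. Independence gives $\mathbb E\phi=\gamma$ and $\mathbb E[v\phi^2]=\gamma(2r-r^2)$. Since $1/v\ge2\phi-v\phi^2$,
$$\mathbb E[1/v]\ge\gamma\big(1+(r-1)^2\big)>\gamma . \tag{9}$$
Together with (8), this gives $\limsup q_t<\Lambda^{-1}(2\alpha)$, that is, $\limsup\mathcal W_t<2$.

**Step 3: few samples.** Suppose $\alpha<1$. Then $d-N\ge2$ eigenvalues vanish for large $d$. The first inequality in (7) gives
$$q_a\le\frac{\lambda_a}{\lambda_a+(1-N/d)\sigma^2}.$$
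The average of the $N$ nonzero eigenvalues has expectation one. By concavity, $\limsup q_t\le\alpha/(1+(1-\alpha)\sigma^2)\le\alpha$. Hence
$$\limsup\mathcal W_t\le\frac{1+\sigma^2/(1-\alpha)}{1+(1-\alpha)\sigma^2}\le(1-\alpha)^{-2}.$$

**Step 4: the gain is strict.** Put
$$M_1=\rho^{-1}(S_z+\sigma^2I)^{-1}C,\qquad M_2=\rho^{-1}C(S_x+\sigma^2I)^{-1}.$$
Both $UM_1$ and $UM_2$ are functions of $\mathcal D$. The columns of $UM_1$ are the ridge estimators for (6), so $\frac1d\mathbb E\|M_1-I\|_F^2\to1-\Lambda^{-1}(\alpha)$. Exchanging $X$ with $Z$ and transposing gives the same limit for $M_2$. The parallelogram law, applied to the average of the two estimators, yields
$$1-q_t\le1-\Lambda^{-1}(\alpha)-\tfrac1{4d}\mathbb E\|M_1-M_2\|_F^2+o(1).$$

It remains to show that $M_1$ and $M_2$ stay apart. We have
$$\rho(S_z+\sigma^2I)(M_1-M_2)(S_x+\sigma^2I)=CS_x-S_zC .$$
Expanding over triples of samples, according to which indices coincide, gives
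$$\tfrac1d\mathbb E\operatorname{tr}(CS_x^2)\to\rho(\alpha+3\alpha^2+\alpha^3),\qquad \tfrac1d\mathbb E\operatorname{tr}(S_zCS_x)\to\rho\big(\alpha+(2+\rho^2)\alpha^2+\alpha^3\big).$$
These limits differ. By Cauchy–Schwarz and the moment bounds on $\|S_x\|$ and $\|S_z\|$, it follows that $\liminf\frac1d\mathbb E\|M_1-M_2\|_F^2>0$. ∎

### B.2 Proof of Theorem 2

After rotating coordinates and re-encoding the message, we may assume that $\beta=e_1$ and that the teacher sends the first $k$ rows of $X$. Let $W=(u_1,\dots,u_k)$ be the first $k$ columns of $U$. By (6), the data are
$$Z'=UZ,\qquad Y=W^TZ'+\sigma\Xi_k,$$
where $\Xi_k$ consists of the first $k$ rows of $\Xi$.

**First upper bound.** Here $I_{1b}=2N/\sigma^2$ for $2\le b\le k$, and $I_{1b}=N/\sigma^2$ for $b>k$. Lemma 2 gives
$$\frac{\sigma^2q_t}{1-q_t}\le\frac N{d-(k+1)/2}.$$
Adding $q_t\le1$ and dividing by $\alpha$ proves the bound.

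**Second upper bound.** Suppose $\kappa<1$, and reveal $u_2,\dots,u_k$. This can only lower the MMSE of $u_1$. What remains is Dicker's model in dimension $d-k+1$, so $\limsup\Lambda(q_t)\le\alpha/(1-\kappa)$.

**Lower bound.** By enlarging $C_\sigma$, we may assume that $\alpha$ is large. Least squares returns $W+\Delta$, where
$$\Delta=\sigma(Z'Z'^T)^{-1}Z'\Xi_k^T .$$
The matrix $\Delta$ is independent of $W$, and its entries are centred and uncorrelated with variance $\sigma^2/(N-d-1)$. Given $Z'$, it has the law of $\sigma(Z'Z'^T)^{-1/2}$ times a $d\times k$ standard Gaussian matrix. Hence $\|\Delta\|\le5\sigma/\sqrt\alpha\le1/4$ with probability tending to one.

Let $\hat W$ be the polar factor of $W+\Delta$. Expanding $((W+\Delta)^T(W+\Delta))^{-1/2}$ on this event gives, in operator norm,
$$\hat W-W=\Delta-\tfrac12W(W^T\Delta+\Delta^TW)+O(\|\Delta\|^2).$$
The linear term is the orthogonal projection of $\Delta$ onto a subspace of dimension $dk-k(k+1)/2$. Off the event, $\|\hat W-W\|_F^2\le4k$. All $k$ columns have the same MMSE, so
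$$\limsup\sqrt{1-q_t}\le\sigma\sqrt{\frac{1-\kappa/2}{\alpha-1}}+O(\sigma^2/\alpha).$$
The claim follows from $\Lambda(q_t)\ge\sigma^2/(1-q_t)-\sigma^2$. ∎

### B.3 Main lemma

For $a\ne b$, let $L_{ab}$ be the derivative along the rotation of the columns of $U$ with $L_{ab}u_a=u_b$ and $L_{ab}u_b=-u_a$.

**Lemma 2.** Let $U$ be Haar distributed, and let $p(\mathcal D\mid U)$ be either of the Gaussian likelihoods above. Put
$$I_{ab}=\mathbb E(L_{ab}\log p)^2,\qquad \hat u_a=\mathbb E[u_a\mid\mathcal D],\qquad q_a=\mathbb E\|\hat u_a\|^2 .$$
Then $q_a\le\big(1+\sum_{b\ne a}I_{ab}^{-1}\big)^{-1}$, with the convention $1/0=\infty$.

*Proof.* By Haar invariance, $L_{ab}(\langle\hat u_a,u_b\rangle p)$ integrates to zero over $U$ for each $\mathcal D$. Therefore
$$q_a=\mathbb E\langle\hat u_a,u_a\rangle=\mathbb E\big[\langle\hat u_a,u_b\rangle L_{ab}\log p\big].$$
Cauchy–Schwarz gives $q_a^2\le I_{ab}\,\mathbb E\langle\hat u_a,u_b\rangle^2$. In particular, $q_a=0$ if some $I_{ab}$ vanishes. Otherwise, expand $\hat u_a$ in the orthonormal basis $(u_b)$:
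$$q_a=\sum_b\mathbb E\langle\hat u_a,u_b\rangle^2\ge q_a^2\Big(1+\sum_{b\ne a}I_{ab}^{-1}\Big).\qquad∎$$

## C. Proofs for Section 5

Write $C=A\operatorname{diag}(s)B^T$ as in Section 5.1, and put
$$O=A^TB,\qquad \mathcal Q_\tau(\phi)=\sum_\ell\tau^\ell\|\phi_\ell\|^2 .$$
Let $\theta=\rho/(1-\rho^2)$. Let $\pi_s$ be the law on $O(d)$ whose Haar density at a matrix $O'$ is proportional to $\exp(\theta d\sum_as_aO'_{aa})$.

Under the full teacher, the posterior density of $U$ at $V$ is proportional to $\exp(\theta d\operatorname{tr}(V^TUC))$. The pair $(UA,B)$ is a uniformly chosen singular value decomposition of the observed matrix $UC$, so it carries no further information about $U$. Since $(UA)^TUB=O$, we obtain two facts.

- Given $s$, the matrix $O$ has law $\pi_s$.
- The posterior draws of Lemma 1 can be written $V_j=UAO^{(j)}B^T$, with $O^{(1)},O^{(2)}$ drawn independently from $\pi_s$.

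Also, $(QA,s,QB)$ has the same law as $(A,s,B)$ for each fixed $Q\in O(d)$. Lemmas 3–5 are proved in Section C.3.

### C.1 Proof of Theorem 3

**(a)** The law of $R=V_1^TV_2=BO^{(1)T}O^{(2)}B^T$ is invariant under conjugation. Its trace is
$$\operatorname{tr}R=\sum_aO^{(1)}_{aa}O^{(2)}_{aa}+\sum_{a<b}\big(O^{(1)}_{ab}O^{(2)}_{ab}+O^{(1)}_{ba}O^{(2)}_{ba}\big).$$
By Lemmas 4 and 5, the first sum divided by $d$ tends to $\int m^2d\mu=q$ in probability.

The law $\pi_s$ is invariant under conjugation by diagonal sign matrices. The terms of the second sum are therefore orthogonal in $L^2$, and its second moment is at most $2\,\mathbb E\sum_{a,b}(O^{(1)}_{ab})^2=2d$. Thus $\operatorname{tr}R/d\to q$ in probability.

The mean of $\operatorname{tr}R/d$ is the linear-task quantity $q_t$ of the full teacher, so $0<q<1$ by Theorem 1. Lemmas 1 and 3(i) now give
$$E_{\rm best}(f)=\|f\|^2-\mathcal Q_q(\bar f)+o(1)\|f\|^2 .$$
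Since $T_\rho$ commutes with rotations, $\bar f_\ell=T_\rho f_\ell$. This proves (a).

**(b)** Suppose $f$ has degree $0$. Applying Lemma 3(ii) twice gives, up to errors $o(1)\|f\|^2$,
$$\mathcal Q_q(\bar f)=\sum_\ell q^\ell\langle f_\ell,T_{\rho^2}f_\ell\rangle\approx\mathcal Q_{\rho^2q}(f)\approx\langle f,T_{\rho^2q}f\rangle .$$
This is the claim, because $\rho^2q=1/(1+\sigma_{\rm eff}^2)$.

If $f$ has degree $1$, it is within $O(d^{-1/2})\|f\|$ in $L^2$ of the degree-$0$ function $f(\sqrt d\,x/\|x\|)$. Both ends of the display are quadratic forms in $f$ of norm at most one, so the conclusion carries over.

**(c)** The sign-flip rule is equivariant. With $J=\infty$, its error is
$$\|f\|^2-2\,\mathbb E\langle\bar f,\bar f\circ V^T\rangle+\mathbb E\langle\bar f\circ V^T,\bar f\circ V'^T\rangle,$$
where $V$ and $V'$ use independent signs $\zeta$ and $\zeta'$. The laws of $V$ and $V^TV'$ are conjugation invariant. By Lemmas 4 and 5 and Chebyshev's inequality for the signs,
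$$\tfrac1d\operatorname{tr}V=\tfrac1d\sum_a\zeta_aO_{aa}\to q,\qquad \tfrac1d\operatorname{tr}(V^TV')=\tfrac1d\sum_a\zeta_a\zeta'_a\to q .$$
By Lemma 3(i), the error is $\|f\|^2-\mathcal Q_q(\bar f)+o(1)\|f\|^2$. Each argument $\rho V^Tz+\sqrt{1-\rho^2}\,\xi$ is standard Gaussian, so using only $J$ draws adds at most $\|f\|^2/J$. ∎

**Remark.** With no flips, $\operatorname{tr}V/d\to\tau=\int m\,d\mu$, and $|\tau|\le\sqrt q$. Up to $o(1)\|f\|^2$, the error at $J=\infty$ then exceeds the optimum by
$$\sum_\ell(1-2\tau^\ell+q^\ell)\|\bar f_\ell\|^2\ge\sum_\ell(1-q^{\ell/2})^2\|\bar f_\ell\|^2 .$$

### C.2 Proof of Theorem 4

Write $f(x)=\operatorname{sign}(x^TDx)$, where $D$ is diagonal and traceless with entries $\pm1$. For orthogonal $V_1,V_2$, put $D_j=V_jDV_j^T$ and $c=\operatorname{tr}(D_1D_2)/d$.

Let $x,x'$ be standard Gaussian vectors with fixed correlation $\tau\in(0,1)$. The pair $(x^TD_1x,\ x'^TD_2x')/\sqrt{2d}$ has unit variances and correlation $\tau^2c$. Each fixed linear combination of its coordinates is a centred Gaussian quadratic form with operator norm $O(d^{-1/2})$. The pair is thus asymptotically Gaussian, uniformly in $V_1,V_2$. Sheppard's formula gives
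$$\langle f\circ V_1^T,T_\tau(f\circ V_2^T)\rangle=\tfrac2\pi\arcsin(\tau^2c)+o(1). \tag{10}$$
Taking $V_1=V_2=I$ and $\tau=\rho^2q$, Theorem 3(b) gives the limit of $E_{\rm best}$.

For base learning, let $V_1,V_2$ be the posterior draws of Lemma 1. The matrix $UZ$ is independent of $U$ and the labels are binary, so
$$I(V_1;V_2)\le I(U;\mathcal D)\le N\log2 .$$
If $V_1,V_2$ were independent Haar matrices, $c$ would have mean zero given $V_1$. It is $2/\sqrt d$-Lipschitz in $V_2$ for the Frobenius norm, and $D_2$ has the same law under $O(d)$ and $SO(d)$. Concentration on $SO(d)$ [17, Theorem 5.17] would then bound $\mathbb P(|c|>\delta)$ by $2e^{-c_0\delta^2d^2}$, with $c_0>0$ absolute.

Apply the entropy inequality $P(E)\log(1/P_0(E))\le \mathrm{KL}(P\|P_0)+\log2$ to the actual law $P$ and the product law $P_0$. For large $d$ it gives
$$\mathbb P(|c|>\delta)\le\frac{(N+1)\log2}{c_0\delta^2d^2-\log2}\to0 .$$
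Lemma 1 and (10) with $\tau=\rho^2$ now give $E_{\rm base}\to1$. ∎

### C.3 Main lemmas

**Lemma 3.** Fix $\tau\in(-1,1)$. The following hold up to $o(1)\|\phi\|^2$, uniformly in $\phi$.

(i) If $R\in O(d)$ has a conjugation-invariant law and $\operatorname{tr}R/d\to\tau$ in probability, then $\mathbb E\langle\phi,\phi\circ R\rangle=\mathcal Q_\tau(\phi)$.

(ii) If $\phi$ is homogeneous of degree $0$, then $\langle\phi,T_\tau\phi\rangle=\mathcal Q_\tau(\phi)$.

*Proof.* Let $P_\ell$ be the Gegenbauer polynomial for $S^{d-1}$, normalized by $P_\ell(1)=1$. By the Funk–Hecke formula [18, Chapter 2], each left side equals $\sum_\ell\|\phi_\ell\|^2\,\mathbb EP_\ell(c_d)$. In (i), $c_d=R_{11}$. In (ii), $c_d$ is the cosine of the angle between two $\tau$-correlated Gaussian vectors.

In both cases $c_d\to\tau$ in probability. For (ii) this is the law of large numbers. For (i), $R_{11}$ has the law of $u^TRu$ with $u$ independent and uniform on the sphere. Given $R$, this has mean $\operatorname{tr}R/d$ and variance at most $2/d$.

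Laplace's formula [18, Chapter 2] states that $P_\ell(c)=\mathbb E(c+i\sqrt{1-c^2}\,\omega)^\ell$, where $\omega$ is one coordinate of a uniform point on $S^{d-2}$. For complex $v$ with $|v|\le1$, we have $|v^\ell-\tau^\ell|\le|v-\tau|/(1-|\tau|)$. Hence
$$\sup_\ell|\mathbb EP_\ell(c_d)-\tau^\ell|\le\frac{\mathbb E|c_d-\tau|+\mathbb E|\omega|}{1-|\tau|}\to0 .\qquad∎$$

**Lemma 4.** The functions $G,H$ extend analytically to the upper half-plane, and $|m|\le1$. The measure
$$\mu=(1-\alpha)_+\delta_0+\tfrac2\pi|\operatorname{Im}G(s+i0)|\mathbf 1_{s>0}\,ds$$
is a compactly supported probability measure. If $\psi$ is bounded, measurable, and continuous $\mu$-almost everywhere on $(0,\infty)$, then in probability
$$\frac1d\sum_a\psi(s_a)\to\int\psi\,d\mu,\qquad \frac1d\sum_{a:\,s_a>0}\psi(s_a)O_{aa}\to\int\psi m\,d\mu .$$
The function $m$ itself has this continuity property.

*Proof.* **Step 1: a resolvent equation.** Let $\Sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $Y_i=d^{-1/2}\left(\begin{smallmatrix}z_i&0\\0&x_i\end{smallmatrix}\right)\in\mathbb R^{2d\times2}$. Put
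$$M=\begin{pmatrix}0&C\\C^T&0\end{pmatrix}=\sum_iY_i\Sigma Y_i^T,\qquad \mathcal R=(w-M)^{-1}.$$
The traces of the four blocks of $\mathcal R$, divided by $d$, form the matrix $\Gamma_d=\left(\begin{smallmatrix}G_d&H_d\\H_d&G_d\end{smallmatrix}\right)$, where
$$G_d=\frac1d\sum_a\frac w{w^2-s_a^2},\qquad H_d=\frac1d\sum_a\frac{s_aO_{aa}}{w^2-s_a^2}.$$
Let $\mathcal R_i$ be the resolvent with sample $i$ removed. For a $2\times2$ matrix $K$, let $K^\rho$ denote $K$ with its off-diagonal entries multiplied by $\rho$.

Fix a large real $w$. With probability tending to one, $\mathcal R$ and all the $\mathcal R_i$ have norm at most $1/2$. Removing a sample changes $\mathcal R$ by a matrix of rank at most two, so it changes normalized block traces by $O(1/d)$. Since $Y_i$ is independent of $\mathcal R_i$, concentration of Gaussian quadratic forms gives $Y_i^T\mathcal R_iY_i=\Gamma_d^\rho+o(1)$ in probability, uniformly in $i$.

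The Woodbury identity gives
$$Y_i\Sigma Y_i^T\mathcal R=Y_i(\Sigma-Y_i^T\mathcal R_iY_i)^{-1}Y_i^T\mathcal R_i .$$
By the same concentration, the unnormalized block traces of the right side form the matrix $[(\Sigma-\Gamma_d^\rho)^{-1}]^\rho\,\Gamma_d+o(1)$. Summing over $i$ in $w\mathcal R=I+M\mathcal R$ yields
$$\Gamma_d=w^{-1}\big(I+\alpha[(\Sigma-\Gamma_d^\rho)^{-1}]^\rho\,\Gamma_d\big)+o(1).$$
For large $w$, the map on the right is a contraction of the set of matrices $\left(\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right)$ of norm at most $1/2$. So $\Gamma_d$ converges in probability to its fixed point, which is $O(1/w)$.

**Step 2: solving the equation.** Call the entries of the fixed point $G$ and $H$, and put $p=1-\rho H$. The equation reads
$$\frac H{G^2-H^2}=\frac{\alpha\rho p}{p^2-G^2},\qquad w=\frac G{G^2-H^2}+\frac{\alpha G}{p^2-G^2}.$$
Put $\eta=H/p$, so that $p=1/(1+\rho\eta)$. The first relation gives
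$$G^2=\frac{p^2\eta(1+\alpha\rho\eta)}{\eta+\alpha\rho},\qquad G^2-H^2=\frac{p^2\eta(1-\eta^2)}{\eta+\alpha\rho}.$$
The second becomes $w=G(1+\eta/\rho)/(G^2-H^2)$. Squaring it gives (3), and multiplying it by $G$ gives (4).

**Step 3: the limiting measures.** The functions $G_d\pm H_d$ are the Stieltjes transforms of the probability measures
$$\frac1{2d}\sum_a\big[(1\pm O_{aa})\delta_{s_a}+(1\mp O_{aa})\delta_{-s_a}\big].$$
With probability tending to one, their supports lie in a fixed interval. They therefore converge weakly in probability to measures with transforms $G\pm H$. This gives the analytic extension and the bound $|\operatorname{Im}H|\le|\operatorname{Im}G|$. Relations (3) and (4) persist by analytic continuation.

As a rational function of $\eta$, the product $wG$ has poles only where the right side of (3) has poles. So $wG$ is bounded for bounded $w$, and the limit measures have densities away from $0$. Stieltjes inversion identifies these densities. Since $G$ and $H$ are algebraic, $m$ is continuous wherever the density of $\mu$ is positive, apart from finitely many points.

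At each zero of the right side of (3), $wG$ equals $0$ or $1-\alpha$. The atom at the origin, $\lim_{v\downarrow0}ivG(iv)$, is one of these values. Almost surely, exactly $(d-N)_+$ singular values vanish, so the atom is at least $(1-\alpha)_+$ and hence equals it. Thus no positive fraction of the nonzero singular values accumulates at $0$. The stated limits follow from weak convergence. ∎

Lemma 4 controls only averages of the $O_{aa}$. The next lemma controls their fluctuations around those averages.

**Lemma 5.** $\ \frac1d\,\mathbb E\sum_a(O_{aa}-m(s_a))^2\to0$.

*Proof.* **Step 1: two integrations by parts.** Condition on $s$, so that $O\sim\pi_s$. Write $\mathbb E_s$ for this expectation and $m_a=\mathbb E_sO_{aa}$. Fix $a\ne b$ and put
$$\Delta=O_{aa}-O_{bb},\qquad S=O_{ab}+O_{ba},\qquad \lambda=\theta d(s_a-s_b).$$
Let $L$ be the derivative along conjugation by rotations of the $(a,b)$-plane. Then $LO_{aa}=S=-LO_{bb}$, so $L\Delta=2S$, and also $LS=-2\Delta$. Haar invariance gives $\mathbb E_s[L\phi+\lambda S\phi]=0$ for smooth $\phi$.

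Taking $\phi=S$ gives
$$2(m_a-m_b)=\lambda\,\mathbb E_sS^2 .$$
In particular, $m_a$ is nondecreasing in $s_a$. Taking $\phi=\Delta S$ gives
$$2\,\mathbb E_s\Delta^2=2\,\mathbb E_sS^2+\lambda\,\mathbb E_s[\Delta S^2].$$
Since $|\Delta|\le2$, the two identities imply
$$\mathbb E_s(O_{aa}-O_{bb})^2\le\mathbb E_s(O_{ab}+O_{ba})^2+2|m_a-m_b| . \tag{11}$$

**Step 2: grouping the singular values.** Split $(0,\infty)$ into $n$ intervals of equal $\mu$-mass. Suppose interval $j$ contains $d_j$ singular values. Let $\bar O_j$ be the mean of the corresponding $O_{aa}$, and let $\delta_j$ be the range of the corresponding $m_a$. By monotonicity, $\sum_j\delta_j\le2$.

The rows of $O$ are unit vectors, so $\sum(O_{ab}+O_{ba})^2\le4d_j$, where the sum is over ordered pairs in group $j$. Summing (11) over these pairs gives
$$\mathbb E_s\sum_{a\in\text{group }j}(O_{aa}-\bar O_j)^2=\frac1{2d_j}\sum_{a,b\in\text{group }j}\mathbb E_s(O_{aa}-O_{bb})^2\le2+d_j\delta_j .$$
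The total over all groups is at most $2n+2\max_jd_j$.

If $d_0>0$ singular values vanish, $\pi_s$ is invariant under rotations of the corresponding $d_0$ rows. Each such index has $\mathbb E_sO_{aa}^2\le1/d_0$, so together they contribute at most one.

**Step 3: passing to the limit.** Let $m^{(n)}$ equal the $\mu$-average of $m$ on each interval, with $m^{(n)}(0)=0$. By Lemma 4, each $\bar O_j$ tends in probability to the corresponding value of $m^{(n)}$, and each $d_j/d$ tends to a limit of at most $1/n$. All quantities are bounded, so
$$\limsup_{d\to\infty}\frac1d\,\mathbb E\sum_a\big(O_{aa}-m(s_a)\big)^2\le\frac4n+2\int(m^{(n)}-m)^2\,d\mu .$$
The right side tends to zero as $n\to\infty$. ∎
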